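\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{A Triangle-Inequality Proof of Almost Global Convergence for the InPTC Planner Among Separated Circular Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short proof of the main theorem on the InPTC planner of Shao et al., which concerns a compact convex workspace with static, sufficiently separated, circular obstacles. Near an obstacle, the robot's distance to the goal minus its distance to the obstacle center never increases. By the triangle inequality, this difference is maximal at the undesired equilibrium. Hence that equilibrium attracts only one nonconstant orbit, and almost every solution converges to the goal. The proof needs no linearization and no invariant manifold theory. Obstacle avoidance, convergence, and all stability claims are obtained under the original hypotheses. The remaining claim, that the planner also preserves its safety margin from the outer wall, is false as originally stated. We give a counterexample and prove the claim under a wall clearance condition whose constant cannot be lowered. Brief proofs of the prescribed-time planning theorem and, for bounded disturbances and a sufficiently large gain, of the tube-following theorem are also included.
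\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{eactive} navigation of wheeled mobile robots (WMRs) is often based on a vector field that points to the goal and is deflected near obstacles. Continuous fields of this kind typically have undesired equilibria, so one aims at convergence from almost all initial positions \cite{rimon,arslan}. Shao \textit{et al.} \cite[Theorem 2]{shao} state such a guarantee for the planner in their Integrated Planning and Tube-Following Control (InPTC) scheme. The difficult step is to show that the undesired equilibria attract only a set of measure zero.

The closest treatments of this step follow two routes. The first studies the motion along the obstacle boundary. Berkane \cite{berkane}, who introduced the tangent cone feedback underlying InPTC, proved in this way that the undesired equilibria of a discontinuous law are unstable. Instability alone does not bound the size of a basin, and for that law the basin need not have measure zero \cite{smaili}. Shao \textit{et al.} \cite{shao} therefore split a neighborhood of each equilibrium into a ray, a boundary arc, and the remainder. They use two further Lyapunov-type functions and settle the last case with the help of a figure.

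The second route is linearization. Smaili and Berkane \cite{smaili} compute the Jacobian of a Lipschitz projection law for strongly convex obstacles, and a smooth variant is analyzed in \cite{penalty}. Mestres \textit{et al.} \cite{mestres} apply the stable manifold theorem to the saddles created by safety filters. The undesired equilibria of InPTC are not hyperbolic, so this route would call for center manifold theory. We also mention Lanza and Braun \cite{lanza}, who study a related avoidance law for balls and exclude initial positions on the line behind the obstacle.

This paper uses only two distances. Let $p$ and $q$ be the distances from the robot to the goal and to the center of a nearby obstacle. The planned velocity is a nonnegative combination of a motion towards the goal and a motion away from the center. Neither motion can increase $p-q$, and $p-q$ attains its maximum exactly on the ray behind the center. The undesired equilibrium lies on this ray, so it can be approached only along the ray. We make two contributions:
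\begin{enumerate}
\item For separated circular obstacles, we prove the obstacle avoidance, convergence, and stability claims of \cite[Theorem 2]{shao} from the formulas for $\dot p$, $\dot q$, and their difference. The argument also identifies the exceptional set: one point and one orbit per obstacle.
\item We show that the invariance claim of that theorem can fail at the outer wall. We prove it under the additional clearance condition \eqref{wall}, whose constant is optimal.
\end{enumerate}
The decrease of $p$ and its use in an invariance principle come from \cite{berkane,smaili,shao}. Proving repulsion through a monotone function is in the spirit of Chetaev's theorem \cite[Theorem 4.3]{khalil}. We are not aware of an earlier use of $p-q$ for this purpose.

Section \ref{secII} sets out the model. Section \ref{secIII} presents the planning and tracking results, Section \ref{secIV} gives the counterexample, and Section \ref{secV} concludes. The Appendix contains the whole proof of the main theorem.

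\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $[s]_+:=\max\{s,0\}$. A set $\mathcal A$ has interior $\mathrm{int}(\mathcal A)$, boundary $\partial\mathcal A$, and complement $\complement\mathcal A$. Its distances to a point and to another set are $\mathrm d_{\mathcal A}(\x)$ and $\mathrm d(\mathcal A,\mathcal B)$. An orbit is the image of a maximal solution.

\section{Problem Statement}\label{secII}

The model and the control laws are those of \cite{shao}.

\subsection{Kinematics of wheeled mobile robots}

Let $\x\in\mathbb R^2$ be the point at signed distance $\ell$ ahead of the wheel axle, where $0<|\ell|\le1$, and let $\theta$ be the heading. Then
\begin{equation}\label{kin}
\dot\x=\mathbf R(\theta)(\mathbf u+\mathbf u_d),\quad
\mathbf R(\theta):=\begin{bmatrix}\cos\theta&-\ell\sin\theta\\ \sin\theta&\ell\cos\theta\end{bmatrix},
\end{equation}
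and $\dot\theta$ is the second entry of $\mathbf u+\mathbf u_d$. Here $\mathbf u$ is the input and $\mathbf u_d$ is a disturbance. The matrix $\mathbf R(\theta)$ is invertible and has norm $1$.

\begin{assumption}\label{A1}
The function $\mathbf u_d$ is measurable, and $\|\mathbf u_d(t)\|\le d$ for all $t\ge0$.
\end{assumption}

\subsection{Operating environment}

The robot fits in the disc of radius $r>0$ about $\x$. Its workspace $\mathcal W^\ast\subset\mathbb R^2$ is compact and convex. The obstacles are open discs $\mathcal O_i^\ast\subset\mathcal W^\ast$, $i=1,\dots,n$, with centers $\mathbf c_i$ and radii $r_i>0$.

\begin{assumption}\label{A2}
There is $h>0$ such that, for every $i$ and every $j\ne i$,
\[
\mathrm d(\mathcal O_i^\ast,\mathcal O_j^\ast)>2(r+h),\qquad
\mathrm d(\mathcal O_i^\ast,\partial\mathcal W^\ast)>2r+h .
\]
\end{assumption}

Fix $0<\epsilon<\epsilon^\ast\le h$ and put $\beta_i(\x):=\|\x-\mathbf c_i\|-r-r_i$. The augmented obstacles and the influence regions are the discs
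\[
\mathcal O_i^\epsilon:=\{\beta_i<\epsilon\},\qquad \mathcal D_i:=\{\beta_i\le\epsilon^\ast\},
\]
with radii $R_i:=r+r_i+\epsilon$ and $R_i^\ast:=r+r_i+\epsilon^\ast$. With $\mathcal O^\epsilon:=\bigcup_i\mathcal O_i^\epsilon$, define
\begin{align*}
\mathcal W&:=\{\mathrm d_{\complement\mathcal W^\ast}\ge r\}, & \mathcal Y&:=\mathcal W\setminus\mathcal O^\epsilon,\\
\mathcal W^\epsilon&:=\{\mathrm d_{\complement\mathcal W^\ast}\ge r+\epsilon\}, & \mathcal X_\epsilon&:=\mathcal W^\epsilon\setminus\mathcal O^\epsilon .
\end{align*}
In $\mathcal Y$, the robot is inside the workspace and has margin $\epsilon$ from every obstacle. In $\mathcal X_\epsilon\subset\mathcal Y$, it has this margin from the wall as well.

The sets $\mathcal W$ and $\mathcal W^\epsilon$ are compact and convex, being intersections of translates of $\mathcal W^\ast$. Every point of $\mathcal D_i$ is within $r+\epsilon^\ast$ of $\mathcal O_i^\ast$. Thus, by Assumption \ref{A2}, the discs $\mathcal D_i$ are pairwise disjoint and lie in $\mathcal W$. They lie in $\mathcal W^\epsilon$ if
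\begin{equation}\label{wall}
\mathrm d(\mathcal O_i^\ast,\partial\mathcal W^\ast)\ge 2r+\epsilon+\epsilon^\ast\quad\text{for all } i .
\end{equation}
Assumption \ref{A2} implies \eqref{wall} whenever $\epsilon+\epsilon^\ast\le h$. We assume \eqref{wall} only where we say so.

\subsection{Problem formulation}

\begin{problem}\label{P1}
Given a goal $\x^\ast\in\mathrm{int}(\mathcal X_\epsilon)$, show that the InPTC planner avoids collisions and makes $\x^\ast$ almost globally asymptotically stable. That is, $\x^\ast$ should be stable and attract every initial position in $\mathcal X_\epsilon$ outside a set of Lebesgue measure zero.
\end{problem}

\section{Main Results}\label{secIII}

We first record two elementary tools. We then solve Problem \ref{P1} and turn to prescribed-time planning and tracking.

\subsection{Preliminaries}

A locally Lipschitz field on an open set has unique maximal solutions. A solution that stays in a compact subset of that set exists for all $t\ge0$ \cite[Chapter 3]{khalil}.

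\begin{theorem}[LaSalle {\cite[Theorem 4.4]{khalil}}]\label{Th1}
Let $\mathbf f$ be locally Lipschitz and $V$ be $C^1$ on an open set $\Omega$. Suppose that $\mathcal F\subset\Omega$ is compact and forward invariant for $\dot\x=\mathbf f(\x)$, and that $\dot V\le0$ on $\mathcal F$. Then every solution in $\mathcal F$ approaches $\{\x\in\mathcal F\mid\dot V(\x)=0\}$.
\end{theorem}

\begin{lemma}\label{L1}
Let $f$ be locally absolutely continuous on $[0,t_1)$, with $f(0)\le0$. If $\dot f(t)\le0$ for almost every $t$ at which $f(t)>0$, then $f\le0$ throughout.
\end{lemma}

\textit{Proof.} Suppose $f(t)>0$. Integrating $\dot f$ from the last zero of $f$ before $t$ gives $f(t)\le0$, a contradiction. \hfill$\blacksquare$

\subsection{Prescribed-time path planning}

Let $\bm\kappa_0(\x):=-k_0(\x-\x^\ast)$ with $k_0>0$, and let $\mathbf b_i(\x):=(\mathbf c_i-\x)/\|\mathbf c_i-\x\|$. The planner is
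\begin{equation}\label{h}
\dot\x=\mathbf h(\x):=\bm\kappa_0-\sum_{i=1}^n\phi(\beta_i)\,[\bm\kappa_0^\top\mathbf b_i]_+\,\mathbf b_i .
\end{equation}
Here $\phi:\mathbb R\to[0,1]$ is any Lipschitz function that equals $1$ exactly on $(-\infty,\epsilon]$ and vanishes on $[\epsilon^\ast,\infty)$. This includes the choice in \cite{shao},
\begin{equation}\label{bump}
\phi(s)=\tfrac12\Big(1-\cos\frac{\pi(\epsilon^\ast-s)}{\epsilon^\ast-\epsilon}\Big),\quad \epsilon<s<\epsilon^\ast .
\end{equation}
At most one summand is nonzero at any point, so \eqref{h} is the piecewise projection law of \cite{shao} written in one line. In this form, $\mathbf h$ is visibly locally Lipschitz on $\Omega:=\mathbb R^2\setminus\{\mathbf c_1,\dots,\mathbf c_n\}$.

Since $\x^\ast\in\mathrm{int}(\mathcal X_\epsilon)$, we have $L_i:=\|\mathbf c_i-\x^\ast\|>R_i$. Put
\[
\mathbf n_i:=(\mathbf c_i-\x^\ast)/L_i,\qquad \mathbf s_i:=\mathbf c_i+R_i\mathbf n_i .
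\]
At $\mathbf s_i$, we have $\phi(\beta_i)=1$, and $\bm\kappa_0$ is a positive multiple of $\mathbf b_i$. Hence $\mathbf h$ vanishes on $\mathcal C:=\{\x^\ast,\mathbf s_1,\dots,\mathbf s_n\}$.

\begin{theorem}\label{Th2}
Let Assumption \ref{A2} hold and let $\x^\ast\in\mathrm{int}(\mathcal X_\epsilon)$. Then \eqref{h} has the following properties.
\begin{enumerate}
\item The set $\mathcal Y$ is forward invariant. If \eqref{wall} holds, so is $\mathcal X_\epsilon$.
\item For every $\x(0)\in\mathcal Y$, and in particular for every $\x(0)\in\mathcal X_\epsilon$, there is a unique solution on $[0,\infty)$, and it converges to a point of $\mathcal C$. Each $\mathbf s_i$ is unstable, even if initial positions are confined to $\mathcal D_i\setminus\mathcal O_i^\epsilon$.
\item The goal $\x^\ast$ is locally exponentially stable and almost globally asymptotically stable. More precisely, the points of $\mathcal Y\setminus\{\mathbf s_i\}$ attracted to $\mathbf s_i$ all lie on one orbit.
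\end{enumerate}
\end{theorem}

\textit{Proof.} See the Appendix. \hfill$\blacksquare$

\begin{remark}
Theorem \ref{Th2} contains every assertion of \cite[Theorem 2]{shao} except the invariance of $\mathcal X_\epsilon$ without \eqref{wall}, which Section \ref{secIV} disproves. Our proof also covers two situations that the argument in \cite{shao} passes over. The goal may lie inside an influence region. The ray behind one obstacle may also cross the influence region of another, in which case it need not be invariant.
\end{remark}

Prescribed-time convergence follows from the time change of \cite{tran}, as in \cite[Theorem 3]{shao}. For $T>0$, set $\alpha(t):=T/(T-t)$ for $t<T$ and $\alpha(t):=1$ for $t\ge T$.

\begin{theorem}\label{Th3}
Under the hypotheses of Theorem \ref{Th2}, let $\mathbf y$ solve \eqref{h} with $\mathbf y(0)\in\mathcal X_\epsilon$. The solution of $\dot\x=\alpha(t)\mathbf h(\x)$ with $\x(0)=\mathbf y(0)$ traces the path of $\mathbf y$ during $[0,T)$, faster by the factor $\alpha(t)\ge1$, and avoids $\mathcal O^\epsilon$. Extended continuously, it is at a point of $\mathcal C$ at time $T$ and stays there. This point is $\x^\ast$ for almost every $\x(0)$.
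\end{theorem}

\textit{Proof.} The function $s(t):=-T\ln(1-t/T)$ maps $[0,T)$ onto $[0,\infty)$ and satisfies $\dot s=\alpha$. By the chain rule and uniqueness, $\x(t)=\mathbf y(s(t))$. Now apply Theorem \ref{Th2} and recall that $\mathbf h$ vanishes on $\mathcal C$. \hfill$\blacksquare$

\subsection{Prescribed-time tube-following control}

The reference $\x_d$ starts in $\mathcal X_\epsilon$ and obeys $\dot\x_d=\alpha^\ast(t)\mathbf h(\x_d)$, where $\alpha^\ast(t):=T/\max\{T-t,\varsigma\}$ and $0<\varsigma<T$. It is again a time change of a solution of \eqref{h}, and $\dot\x_d$ is bounded.

Put $\x_e:=\x-\x_d$. Fix a tube radius $\rho>0$, gains $k_1,k_2>0$, and times $0<\varsigma_f<T_f$. With $g(t):=\max\{T_f-t,\varsigma_f\}/T_f$, the controller of \cite{shao} reads
\begin{equation}\label{u}
\mathbf u=\mathbf R^{-1}(\theta)\Big(\dot\x_d-\frac{k_1}{g}\x_e-\frac{k_2\,\x_e}{\rho^2-\|\x_e\|^2}\Big).
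\end{equation}
The next result is \cite[Theorem 4]{shao} with an explicit residual bound. We estimate $\|\x_e\|$ directly, without a logarithmic barrier function or a time change.

\begin{theorem}\label{Th4}
Let Assumption \ref{A1} hold, and suppose that $k_1T_f>1$ and $\|\x_e(0)\|<\rho$. Then the solution of \eqref{kin} under \eqref{u} exists and satisfies $\|\x_e(t)\|<\rho$ for all $t\ge0$. For $t\ge T_f-\varsigma_f$,
\begin{equation}\label{res}
\|\x_e(t)\|\le\rho\Big(\frac{\varsigma_f}{T_f}\Big)^{k_1T_f}+\frac{d\,\varsigma_f}{k_1T_f-1},
\end{equation}
and this bound tends to zero with $\varsigma_f$.
\end{theorem}

\textit{Proof.} Let $e:=\|\x_e\|$. At almost every time with $0<e<\rho$,
\begin{equation}\label{de}
\dot e\le-\frac{k_1e}{g}-\frac{k_2e}{\rho^2-e^2}+d .
\end{equation}
Choose $\rho_0\in(e(0),\rho)$ with $k_2\rho_0/(\rho^2-\rho_0^2)\ge d$. Lemma \ref{L1}, applied to $e-\rho_0$, gives $e\le\rho_0$. Hence $\mathbf u$ is bounded and the solution exists for all $t\ge0$.

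Next, define
\[
E:=\rho\,g^{k_1T_f}+\frac{d\,T_f}{k_1T_f-1}\,g .
\]
For $t<T_f-\varsigma_f$, we have $\dot g=-1/T_f$, which gives $\dot E=-k_1E/g+d$. For $t>T_f-\varsigma_f$, we have $\dot E=0\ge-k_1E/g+d$. By \eqref{de}, $\dot e\le\dot E$ almost everywhere on $\{e>E\}$. Lemma \ref{L1} yields $e\le E$, and \eqref{res} follows. \hfill$\blacksquare$

\begin{remark}
If $\rho\le\epsilon$, Theorems \ref{Th2} and \ref{Th4} together show that the disturbed robot never hits an obstacle. If \eqref{wall} also holds, it never hits the wall.
\end{remark}

\section{Counterexample at the Workspace Boundary}\label{secIV}

In this section, we show that Assumption \ref{A2} alone does not make $\mathcal X_\epsilon$ forward invariant. Take one obstacle, centered at $\mathbf c_1=\mathbf 0$, and let
\begin{gather*}
r=r_1=1,\quad \epsilon=3,\quad \epsilon^\ast=h=4,\\
\mathcal W^\ast=[-20,20]\times[-20,8],\quad \x^\ast=[-10,0]^\top .
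\end{gather*}
The wall clearance is $7>2r+h$, so Assumption \ref{A2} holds. Moreover, $R_1=5$ and $\mathcal W^\epsilon=[-16,16]\times[-16,4]$, so $\x^\ast\in\mathrm{int}(\mathcal X_\epsilon)$. At $\x(0)=[3,4]^\top\in\mathcal X_\epsilon$, we have $\phi(\beta_1)=1$ and
\[
\mathbf h=-k_0\begin{bmatrix}13\\4\end{bmatrix}+\frac{11k_0}{5}\begin{bmatrix}3\\4\end{bmatrix}
=\frac{k_0}{5}\begin{bmatrix}-32\\24\end{bmatrix}.
\]
The second entry is positive, so the solution leaves $\mathcal X_\epsilon$ at once through the top side of $\mathcal W^\epsilon$.

The same failure can be produced at any wall clearance $\delta$ with $2r+h<\delta<2r+\epsilon+\epsilon^\ast$. Use \eqref{bump}, keep $\mathbf c_1=\mathbf 0$, and take a large rectangle whose top side has clearance $\delta$. The top side of $\mathcal W^\epsilon$ is then at height $H:=\delta+r_1-r-\epsilon\in(0,R_1^\ast)$. Choose $\x(0)=[w,H]^\top$ with $w>0$ and $R_1\le\|\x(0)\|<R_1^\ast$. Let $\x^\ast=[-R_1^\ast,H-\zeta]^\top$ with $\zeta>0$ small. As $\zeta\to0$, the second entry of $\mathbf h(\x(0))$ tends to
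\[
k_0\,\phi(\beta_1(\x(0)))\,\frac{(w+R_1^\ast)\,wH}{w^2+H^2}>0 .
\]
Thus the constant in \eqref{wall} cannot be lowered.

The simulations in \cite{shao} are not affected. Their smallest wall clearance is $0.75$\,m, while \eqref{wall} requires $0.7$\,m.

\section{Conclusion}\label{secV}

Among separated circular obstacles, the InPTC planner is governed by two distances. The distance to the obstacle center gives obstacle avoidance, and the distance to the goal gives convergence to an equilibrium. Their difference shows that each undesired equilibrium attracts only one nonconstant orbit. Keeping the full margin from the outer wall needs a clearance condition that is missing from the original statement. It would be interesting to determine the noncircular obstacles to which the same argument applies.

\appendix[Proof of Theorem \ref{Th2}]

Solutions in $\Omega$ are unique, so a solution that meets $\x^\ast$ is constant. For any other solution, put $p:=\|\x-\x^\ast\|$ and $\mathbf a:=(\x^\ast-\x)/p$. Outside the influence regions, $\dot p=-k_0p$. In $\mathcal D_i$, put
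\[
q:=\|\x-\mathbf c_i\|,\quad \sigma:=\mathbf a^\top\mathbf b_i,\quad \lambda:=\phi(\beta_i)[\sigma]_+ ,
\]
so that $|\sigma|\le1$, $0\le\lambda\le1$, and $\mathbf h=k_0p\,(\mathbf a-\lambda\mathbf b_i)$. Since $\dot p=-\mathbf a^\top\mathbf h$ and $\dot q=-\mathbf b_i^\top\mathbf h$,
\begin{align}
\dot q&=k_0p\,(\lambda-\sigma),\label{dq}\\
\dot p&=-k_0p\,(1-\lambda\sigma)\le0,\label{dp}\\
\dot p-\dot q&=-k_0p\,(1+\lambda)(1-\sigma)\le0.\label{dpq}
\end{align}

\textit{1) Invariance.} If $q<R_i$, then $\lambda=[\sigma]_+$, and \eqref{dq} gives $\dot q\ge0$. By Lemma \ref{L1} with $f=R_i-q$, no solution enters $\mathcal O_i^\epsilon$.

Let $\mathcal K=\mathcal W$, or let $\mathcal K=\mathcal W^\epsilon$ if \eqref{wall} holds. Being closed and convex and containing $\x^\ast$, the set $\mathcal K$ is an intersection of half-planes $\{f\le0\}$, where $f=\bm\nu^\top(\x-\x^\ast)-\gamma$ and $\gamma\ge0$. A point with $f>0$ lies outside every $\mathcal D_i$, so there $\dot f=-k_0(f+\gamma)<0$. By Lemma \ref{L1}, no solution leaves $\mathcal K$. Hence the compact set $\mathcal K\setminus\mathcal O^\epsilon\subset\Omega$ is forward invariant, and solutions in it exist for all $t\ge0$.

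\textit{2) Convergence.} In $\mathcal Y\setminus\{\x^\ast\}$, the equality $\dot p=0$ requires $\lambda=\sigma=1$ in some $\mathcal D_i$. This means $q=R_i$ and $\mathbf a=\mathbf b_i$, whence $\x^\ast-\mathbf c_i=(p-R_i)\mathbf b_i$. As $p>0$ and $L_i>R_i$, we get $p-R_i=L_i$, so $\mathbf b_i=-\mathbf n_i$ and $\x=\mathbf s_i$. By Theorem \ref{Th1} with $V=p^2$, every solution in $\mathcal Y$ approaches the finite set $\mathcal C$. By continuity, it converges to one point of $\mathcal C$.

Since $\beta_i(\x^\ast)>\epsilon$, there are a ball about $\x^\ast$ and a constant $\bar\phi<1$ such that $\phi(\beta_i)\le\bar\phi$ on the ball for all $i$. There $\dot p\le-k_0(1-\bar\phi)p$, so $\x^\ast$ is locally exponentially stable.

\textit{3) The exceptional set.} Let a solution in $\mathcal Y$ converge to $\mathbf s_i\in\mathrm{int}(\mathcal D_i)$. From some time on, it stays in $\mathcal D_i$. There $p-q$ is nonincreasing by \eqref{dpq} and tends to $L_i$, so $p-q\ge L_i$. The triangle inequality gives $p-q\le L_i$, with equality only if $\x=\mathbf c_i+q\,\mathbf n_i$. The solution therefore eventually lies in the segment
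\[
\mathcal S_i:=\{\mathbf c_i+q\,\mathbf n_i\mid R_i\le q\le R_i^\ast\}.
\]
On $\mathcal S_i$, the field $\mathbf h=-k_0p\,(1-\phi(\beta_i))\,\mathbf n_i$ points along the segment towards $\mathbf s_i$ and vanishes only at $\mathbf s_i$. Thus $\mathcal S_i\setminus\{\mathbf s_i\}$ is part of a single orbit $\Gamma_i$. By uniqueness, $\x(0)\in\Gamma_i\cup\{\mathbf s_i\}$.

An orbit is a $C^1$ curve and has zero area. By step 2, almost every solution in $\mathcal Y$, and hence in $\mathcal X_\epsilon$, converges to $\x^\ast$. Finally, every neighborhood of $\mathbf s_i$ meets $\mathcal D_i\setminus\mathcal O_i^\epsilon\subset\mathcal Y$ in a set of positive area, and so contains a point of that set attracted to $\x^\ast$. Therefore $\mathbf s_i$ is unstable. \hfill$\blacksquare$

\end{document}
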